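# The Weighted Markov–Dubins Problem with Continuous Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-cost planar paths are studied for a forward-moving vehicle with curvature bounded by $K$ and curvature rate bounded by $\sigma$. Positions and headings are prescribed at both ends, where the curvature is zero. The cost is the length plus penalties $\mu_L,\mu_R\ge0$ per radian of left and right turning. Without penalties, optimal paths with a bounded curvature rate can chatter. It is proved that every $M=\mu_L+\mu_R>0$ removes the chattering: each optimal path consists of finitely many line segments, circular arcs and clothoids. For fixed $K$ and $\sigma$, the largest number of pieces over all end configurations has the exact order $\log(1/M)$ as $M\to0$. Two further results are proved when $K^2\le\sigma$. If $M\ge K^3/\sigma^2$, every optimal path has at most three curvature peaks and belongs to a short explicit list of types. Moreover, the standard turn–line–turn paths with clothoid transitions are optimal between all sufficiently distant configurations if and only if $M$ is at least the shift of the transition curve, which is approximately $K^3/(24\sigma^2)$.

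## I. Introduction

Path planners for aerial and ground vehicles rely on the theorem of Dubins [1], by which a shortest path of bounded curvature is of type $CSC$ or $CCC$. Here $C\in\{L,R\}$ is a left or right turn and $S$ is a line segment. Kumar, Darbha, Manyam and Casbeer [2] added penalties $\mu_L,\mu_R$ on turning and obtained 21 candidate types, the longest being $LSRSL$ and $RSLSR$. In both problems the curvature jumps between segments. A vehicle that needs time to bank or to steer cannot follow such a path.

The natural remedy is to bound the rate of change of the curvature. The resulting shortest path problem was studied by Boissonnat, Cérézo and Leblond [3], Sussmann [4], and Degtiariova-Kostova and Kostov [5]. It exhibits Fuller's phenomenon [6]: infinitely many clothoids can accumulate at the end of a line segment, so there is no finite list of optimal types. Planners therefore use paths that are only known to be suboptimal [7]–[9]. The best known are those of Fraichard and Scheuer [8], whose basic turn is a clothoid, a circular arc and a second clothoid. The same turn is used to lay out roads and railways.

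This article shows that the cost of [2] restores a finite theory. Let $K$ and $\sigma$ bound the curvature and its rate, let the end curvatures be zero, and put $M=\mu_L+\mu_R$.

1. For $M>0$ and $K\in(0,\infty]$, no optimal path chatters. The largest number of segments is comparable to $1+\log^+\big(1/(M\sqrt\sigma)\big)$, with constants depending only on $K/\sqrt\sigma$ (Theorem 8).
2. For $K^2\le\sigma$ and $M\ge K^3/\sigma^2$, a Dubins-type theorem holds for all end positions and headings. There are at most three curvature peaks, and a path with three is of type $LSRSL$ or $RSLSR$ with clothoid transitions (Theorem 15).
3. For $K^2\le\sigma$, paths of type $CSC$ with clothoid transitions are optimal between all sufficiently distant configurations exactly when $M$ is at least the *shift*, the gap between the line and the circle that a transition joins (Theorem 16).

The condition $K^2\le\sigma$ says that a transition is no longer than the minimum turning radius.

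The closest regularization result is that of Caponigro, Ghezzi, Piccoli and Trélat [10]. They penalize the total variation of the control, so that a chattering control has infinite cost. The present penalty is the total variation of the heading, which lies two integrations away from the control and is finite on every admissible path. Chattering is therefore excluded by optimality and not by the form of the cost. The proofs build on the observation in [2] that the penalties open a band of adjoint values separating left turns from right turns. Lemma 14 uses a second variation in the manner of Agrachev and Gamkrelidze [11].

Section II states the problem. Section III derives the necessary conditions and proves the three theorems. Section IV evaluates the thresholds for a typical vehicle, and Section V concludes.

## II. Problem Formulation

Let $s\in[0,s_f]$ be arc length, with $s_f$ free. The position $(x,y)$, heading $\theta$ and curvature $\kappa$ satisfy
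$$\dot x=\cos\theta,\quad \dot y=\sin\theta,\quad \dot\theta=\kappa,\quad \dot\kappa=u,\qquad |u|\le\sigma,\quad |\kappa|\le K, \tag{1}$$
where $u$ is measurable and $K\in(0,\infty]$. The positions and the headings modulo $2\pi$ are prescribed at both ends, and $\kappa(0)=\kappa(s_f)=0$. The cost is
$$J=\int_0^{s_f}\big(1+g(\kappa)\big)\,ds,\qquad g(\kappa)=\mu_L\kappa^++\mu_R\kappa^-, \tag{2}$$
where $\kappa^\pm=\max(\pm\kappa,0)$, $\mu_L,\mu_R\ge0$ and $M=\mu_L+\mu_R>0$.

Rescaling lengths replaces $(\sigma,K,M)$ by $(1,K/\sqrt\sigma,M\sqrt\sigma)$, so **$\sigma=1$ is assumed until Section IV**. The letter $b$ denotes positive constants that depend only on $K$ and may change from line to line. Write $\mathbf t(\theta)=(\cos\theta,\sin\theta)$ and $\mathbf n(\theta)=(-\sin\theta,\cos\theta)$. The chord between the end positions is $d\,\mathbf t(\omega)$, with $d\ge0$.

A *segment* is a maximal piece that is a line ($\kappa\equiv0$), an arc ($|\kappa|\equiv K$) or a clothoid ($u\equiv1$ or $u\equiv-1$).

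On the *elementary turn* $L_a$ of angle $a$, the curvature rises at unit rate from $0$ to $k=\min(K,\sqrt a)$, stays there for a length $(a-k^2)/k$, and falls at unit rate to $0$. Its length is $T_a=k+a/k$, with $T_0=0$. Its displacement is denoted by $V_a$ and its mirror image by $R_a$. From now on $L$, $R$ and $C$ denote elementary turns.

If the heading on $L_a$ runs from $\theta_0$ to $\theta_1$, then $\int f(\theta)\,ds$ over the turn equals
$$I_k(f)=\frac1k\int_{\theta_0}^{\theta_1}f\,d\theta+\int_0^k\Big(1-\frac sk\Big)\Big[f\big(\theta_0+\tfrac{s^2}2\big)+f\big(\theta_1-\tfrac{s^2}2\big)\Big]ds. \tag{3}$$
This expression makes sense for every $k>0$, and
$$\partial_kI_k(f)=-\frac1{k^2}\int_{\theta_0+k^2/2}^{\theta_1-k^2/2}f\,d\theta. \tag{4}$$
Define
$$p(k)=\int_0^k\Big(1-\frac sk\Big)\sin\frac{s^2}2\,ds,\qquad q(k)=\int_0^k\Big(1-\frac sk\Big)\cos\frac{s^2}2\,ds. \tag{5}$$
Suppose a clothoid starts at $P$ with heading $\theta$, and its curvature rises from $0$ to $k$. Its final osculating circle then has center
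$$P+q(k)\,\mathbf t(\theta)+\big(1/k+p(k)\big)\,\mathbf n(\theta). \tag{6}$$
Thus $p(k)$ is the shift. Since $p'(k)=(1-\cos(k^2/2))/k^2$, it is positive and strictly increasing. Also $p(k)\le k^3/24$, with asymptotic equality as $k\to0$. Finally, $|q(k)|\le k/2$, and $q(k)>0$ for $k\le1$.

**A comparison path.** Use elementary left turns of angle less than $2\pi$ to pass from the initial heading through $\omega$, $\omega+2\pi/3$ and $\omega+4\pi/3$ to the final heading. These three directions positively span the plane, so lines inserted along them reach the final position. The resulting path never turns right, turns left by at most $6\pi$, and has length at most $d+b$.

In particular the problem is feasible. Optimal paths exist by the Arzelà–Ascoli theorem applied to $\kappa$.

## III. Characterization of the Optimal Paths

Fix an optimal path that is not a single line.

**Lemma 1.** *After a rotation of the coordinates, there are constants $e,\lambda\ge0$, not both zero, a function $\beta$ with $\dot\beta=-\lambda\sin\theta$, and a Lipschitz function $\gamma$ with the following properties, where $w(\theta)=e-\lambda\cos\theta$.*

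- *(a) $|\gamma|=w(\theta)+\tfrac12eM|\kappa|+\beta\kappa$ everywhere.*
- *(b) $\dot\kappa=-\operatorname{sgn}\gamma$ wherever $\gamma\neq0$.*
- *(c) Almost everywhere: $\dot\gamma=-\beta-\tfrac12eM\operatorname{sgn}\kappa$ if $0<|\kappa|<K$; $|\dot\gamma+\beta|\le\tfrac12eM$ if $\kappa=0$; and $\gamma=0$, $w\ge0$ if $|\kappa|=K$.*

*Proof.* Apply Pontryagin's principle for Lipschitz data with a state constraint [12, Theorem 9.3.1]. The free length is handled by multiplying the dynamics and the integrand by an auxiliary control in $[\frac12,\frac32]$. The principle provides the following multipliers, not all zero: a constant $e\ge0$, a constant adjoint vector for the position, an absolutely continuous $\hat\beta$, a function $\gamma$ of bounded variation, and a measure $\nu\ge0$ carried by $\{|\kappa|=K\}$. Rotate the position adjoint to $(-\lambda,0)$. Almost everywhere,
$$H=e(1+g(\kappa))-\lambda\cos\theta+\hat\beta\kappa+\gamma u$$
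is minimized by the optimal $u$ and equals zero. Moreover,
$$d\hat\beta=-\lambda\sin\theta\,ds,\qquad d\gamma=-(\hat\beta+e\xi)\,ds-\operatorname{sgn}\kappa\,d\nu,\qquad \xi(s)\in\partial g(\kappa(s)).$$
With $\beta=\hat\beta+e(\mu_L-\mu_R)/2$, statements (a) and (b) hold almost everywhere.

By (a), a jump of $\gamma$ preserves $|\gamma|$. At a point with $\kappa=K$, a jump would therefore go from a positive to a negative value. By (b), $\kappa$ would exceed $K$ just before that point. The case $\kappa=-K$ is symmetric. So $\gamma$ is continuous, (a) and (b) hold as stated, and (a) shows that $\gamma$ is Lipschitz.

By (b), $\gamma$ vanishes at every interior local extremum of $\kappa$. Almost everywhere on $\{\kappa=K\}$ one has $0=\dot\gamma\le-\beta-eM/2$, so $w\ge0$ by (a). With the symmetric case, this proves (c).

If $e=\lambda=0$, then $\beta$ is constant, and (a) at a maximum of $|\kappa|$ gives $\beta=0$. Then $\gamma$ and $\nu$ vanish too, which is excluded. ∎

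A *turn* is a maximal interval on which $\kappa\ne0$.

**Lemma 2.** *Each turn consists of finitely many clothoids and arcs. Within a turn, $w\ge0$ at local maxima of $|\kappa|$, and $w\le0$ at strict local minima.*

*Proof.* Consider a left turn. By Lemma 1, almost everywhere on $\{\kappa<K\}$,
$$\frac d{ds}\frac\gamma\kappa=\frac{-(\beta+eM/2)\kappa+|\gamma|}{\kappa^2}=\frac{w(\theta)}{\kappa^2}. \tag{7}$$
On $\{\kappa=K\}$ this derivative vanishes almost everywhere. As $\theta$ is strictly increasing, $w(\theta)$ has finitely many zeros on the turn.

On an interval where $w>0$, the ratio $\gamma/\kappa$ is nondecreasing and can be constant only along arcs. There $u$ takes the values $1,0,-1$ in this order, some of them possibly omitted. On an interval where $w<0$, the ratio is strictly decreasing, so $u$ can only switch from $-1$ to $1$. All the assertions follow. ∎

**Proposition 3.** *Every optimal path has finitely many segments.*

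*Proof.* At a zero of $\kappa$, Lemma 1(a) gives $w=|\gamma|\ge0$. If $w>0$ there, $\kappa$ has constant slope $\pm1$ nearby. Hence $w=0$ at every zero that is not isolated, and at every interior zero where $\kappa$ does not change sign.

Evaluating Lemma 1(a) at a maximum of $|\kappa|$ shows that each left turn contains a point with $\beta\le-eM/2$. Each right turn contains a point with $\beta\ge eM/2$.

Suppose that turns accumulate at $s_0$ from one side. If $e>0$, continuity of $\beta$ shows that the turns near $s_0$ all have the same direction. If $e=0$, then $\cos\theta(s_0)=0$ and $\dot\beta(s_0)\ne0$. Thus $\beta$ has a fixed strict sign on that side near $s_0$, with the same conclusion.

So $\theta$ is monotone there, changes strictly across each turn, and is a zero of $w$ at the ends of each turn. This is impossible, because the zeros of $w$ are isolated. ∎

If $\lambda=0$, then $w=e>0$ and $\beta$ is constant, and these proofs show that the path is one elementary turn. This case is set aside. Scale the multipliers and translate the plane so that
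$$\lambda=1,\qquad \beta=-y,\qquad w(\theta)=e-\cos\theta.$$

Two symmetries preserve optimality and these conditions. *Reflection* changes the signs of $y,\theta,\kappa,\gamma$ and exchanges the penalties. *Reversal* replaces $s$ by $s_f-s$ and changes the signs of $x,\theta,\gamma$. It takes left turns to left turns.

Cut each turn at the strict local minima of $|\kappa|$, called *dips*. The pieces are called *humps*. A hump consists of a rising clothoid, possibly an arc, and a falling clothoid. Its *height* is the maximum of $|\kappa|$, and its *top* is the set where this maximum is attained. Its *center* is the center of curvature on the top. A hump of height $K$ is *full*.

Consecutive humps of opposite directions meet at an *inflection*, which contains a line of length $\ell\ge0$. Consecutive humps of the same direction meet at a *valley*. A valley is either a dip or a *flat*, that is, a line of length $\ell\ge0$.

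One has $w\ge0$ on tops and at inflections, $w\le0$ at dips, and $w=0$ at flats. Whenever $e\le1$, put $\theta^*=\arccos e\in[0,\pi/2]$. Then $w\le0$ exactly on $[-\theta^*,\theta^*]$ modulo $2\pi$.

**Lemma 4.** *Let $k,k'$ be the heights of consecutive humps, and let $p,q$ and $p',q'$ be the corresponding values of (5).*

- *(i) On a line of positive length, $w=0$ and $|y|\le eM/2$.*
- *(ii) On the top of a left hump of height $k$, $y=eM/2+w/k$. The center has ordinate $e(M/2+1/k)$.*
- *(iii) At a left-to-right inflection with heading $\theta$,*
$$eM+\Big(\frac1k+\frac1{k'}\Big)w(\theta)=(p+p')\cos\theta-(q+q'+\ell)\sin\theta. \tag{8}$$
- *(iv) At a flat with heading $\theta$ between left humps,*
$$(q+q'+\ell)\sin\theta=(p-p')\,e. \tag{9}$$
- *(v) If a left hump starts at a heading in $[-\theta^*,\theta^*]$, the headings on its top are positive and at least $\theta^*$. If it also ends where $w\le0$, it ends in $2\pi j+[-\theta^*,\theta^*]$ with $j\ge1$.*

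*Proof.* The function $\gamma$ vanishes on lines and on tops, so (i) and (ii) follow from Lemma 1. For (iii) and (iv), compute the difference between the ordinates of the two centers from (6), and compare it with (ii) and its reflection. Statement (v) holds because $\theta$ is strictly increasing on the hump and $w\ge0$ on its top. ∎

### A. Number of segments for $M>0$

A *window* is an interval on which $\max\theta-\min\theta\le1/4$.

**Lemma 5.** *On an optimal path, $|\kappa|\le b$ and each hump has length at most $b$. The path can be cut into at most $b$ windows.*

*Proof.* By reflection, assume $\mu_L\le\mu_R$. The comparison path gives
$$s_f+\mu_L\int|\kappa|\,ds\le d+b+6\pi\mu_L.$$
If $\int|\kappa|\,ds\le6\pi$, then $\kappa^2\le6\pi$, and the bound on the number of windows is immediate. Otherwise
$$\int\big(1-\cos(\theta-\omega)\big)\,ds=s_f-d\le b.$$

If $|\kappa|$ attains a value $k$, then $|\kappa|\ge k/2$ on an interval of length $k/2$. Integration by parts bounds $\int\cos(\theta-\omega)\,ds$ over this interval by $6/k$. Hence $k/2-6/k\le b$, which bounds $|\kappa|$.

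An interval on which $\theta$ oscillates by exactly $1/4$ contributes at least $(\max|\kappa|)^{-1}\int_{-1/8}^{1/8}(1-\cos\phi)\,d\phi$ to the displayed integral. Cutting greedily therefore gives at most $b$ windows.

Finally, no arc of an optimal path contains a full circle. This bounds the length of a hump. ∎

**Lemma 6.** *A window contains at most $4+\frac43\log_2^+(1/M)$ entire humps. Their total turning is at most $3/2$.*

*Proof.* Suppose first that the headings in the window include an odd multiple of $\pi$. Then $\cos\theta<-1/2$, $w>1/2$ and $|\sin\theta|\le1/4$, so there is no line or valley. At an inflection between two humps of the window, $k,k'\le1$. The left side of (8) would exceed $1$, while the right side would be at most $1/4$. So the window contains at most one hump.

Otherwise take the headings in $(-\pi,\pi)$. Consider a hump of height $k$ whose two neighbors lie in the window. It is claimed that one of these neighbors has a height $k'$ satisfying
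$$2k^2<k'^2\le\tfrac12,\qquad k'^3\ge M. \tag{10}$$

By the symmetries, assume that the hump turns left and that its top ends at a nonnegative heading. By the reversal of Lemma 4(v), it is not followed by a valley. It is therefore followed by an inflection, at a heading $\theta_1\in[k^2/2,\pi)$. Let $k'$ be the height of the next hump. Its rising clothoid lies in the window, so $k'^2\le1/2$.

By Lemma 4(ii), $y$ drops by at least $eM$ between the two tops. It increases from the first top to the end of the inflection. Hence
$$Z:=\int_0^{k'}\sin(\theta_1-s^2/2)\,ds<-eM\le0.$$
In particular $\theta_1<k'^2/2\le1/4$, so $e\ge\cos\theta_1>1/2$. Since $Z\ge-k'^3/6$, it follows that $k'^3\ge3M$.

Substitute $\tau=s^2/2$. The weight $(2\tau)^{-1/2}$ is decreasing, and $\sin(\theta_1-\tau)$ changes from positive to negative at $\tau=\theta_1$. Therefore
$$0>Z\ge(2\theta_1)^{-1/2}\big[\cos(\theta_1-k'^2/2)-\cos\theta_1\big].$$
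This forces $k'^2>4\theta_1\ge2k^2$, and (10) is proved.

Draw an arrow from each interior hump to a neighbor satisfying (10). Two neighbors cannot point at each other, so the arrows form at most two runs, directed towards the two ends of the window. Along a run, the heights of the targets lie in $[M^{1/3},1]$ and grow by a factor of at least $\sqrt2$. Each run thus has at most $1+\frac23\log_2^+(1/M)$ arrows.

By (10), an interior hump is not full, so it turns by at most $k^2$. Each run contributes at most $1/2$ to the total turning. Each of the two outer humps contributes at most $1/4$. ∎

**Lemma 7.** *Fix $K,\mu_L,\mu_R$ and let $d\to\infty$. Uniformly over optimal paths, the longest line has length $\ell\to\infty$, its angle with the chord tends to zero, and $\theta^*\to0$.*

*Proof.* Lemmas 5 and 6 bound the number and the lengths of the humps, so $\ell\to\infty$. Lemma 4(i) gives $\ell\sin\theta^*\le M$. If the line has heading $\theta_S$, the comparison path gives
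$$\ell\big(1-\cos(\theta_S-\omega)\big)\le s_f-d\le b+6\pi M.\qquad∎$$

**Theorem 8.** *Let $K\in(0,\infty]$ and $M>0$. Let $N$ be the supremum of the number of segments over all end configurations and all optimal paths. There are $b_1,b_2>0$, depending only on $K$, such that*
$$b_1\big(1+\log^+(1/M)\big)\le N\le b_2\big(1+\log^+(1/M)\big).$$

*Proof.* A path with $n$ humps has at most $4n+1$ segments. Each hump lies in a window or contains one of the cuts between windows. Lemmas 5 and 6 give the upper bound.

For the lower bound it suffices to consider small $M$. Take the final heading perpendicular to the chord. By Lemma 7, $d$ can be chosen so large that $\theta^*\le M^{2/3}$, the long line has heading $\pm\theta^*$, and $|\theta(s_f)|\ge1$.

Say that a point has *size at most $A$* if $|\kappa|\le A$, $|\theta|\le A^2$ and $|y|\le A^3$ there. By Lemma 4(i), the end of the long line has size at most $M^{1/3}$.

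Let $M^{1/3}\le A\le A_0$, where $A_0\le1/2$ will depend only on $K$. Suppose that a hump of height $k$, say a left one, starts at a point of size at most $A$. Extend its rising clothoid backwards to zero curvature. The point reached has $|\theta_0|\le2A^2$ and $|y_0|\le3A^3$. By (6), Lemma 4(ii) and $e\le1$,
$$p(k)\cos\theta_0=\frac{eM}2-y_0-q(k)\sin\theta_0+\frac{w(\theta_0)}k\le4A^3+kA^2+\frac{2A^4}k.$$
Heights are bounded by Lemma 5, so $p(k)\ge k^3/b$. It follows that $k\le bA$.

If $A_0$ is small enough, then $k<K$, and the hump has length at most $2k$. Its end therefore has size at most $b_3A$, for a constant $b_3=b_3(K)>1$. By Lemma 4(i), a following line preserves this bound.

Let $n$ humps follow the long line. If $b_3^nM^{1/3}\le A_0$, induction gives $|\theta(s_f)|\le1/4$, which is false. Thus $n>\log(A_0M^{-1/3})/\log b_3$. ∎

The estimates also apply to the unweighted problem.

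**Corollary 9.** *For any end configurations and $0<\varepsilon\le1/2$, there is a path with at most $b\log(1/\varepsilon)$ segments whose length exceeds the minimum under (1) by at most $\varepsilon$.*

*Proof.* Let $J_\mu$ be the optimal cost for $\mu_L=\mu_R=\mu$. By Lemmas 5 and 6, optimal paths satisfy $\int|\kappa|\,ds\le b$ for every $\mu>0$. Hence $J_\mu\le J_{\mu'}+b\mu$ for $0<\mu'<\mu$. A shortest path has finite total turning, so $J_{\mu'}\to J_0$ as $\mu'\to0$. Now take an optimal path for $\mu=\varepsilon/b$. ∎

*Remark.* For finite $K$, the upper bound of Theorem 8 holds for arbitrary end curvatures. The theorem covers the part between the first and last zeros of $\kappa$. On each remaining part, $\kappa$ has one sign. Compare that part with a path that passes to zero curvature and turns only to the same side. As in Lemma 5, its heading change is at most $b$. Lemma 1 holds on every subinterval with $0<|\kappa|<K$ at both ends, unless the subinterval is a single clothoid. The proof of Lemma 2 then bounds the number of segments by $b$.

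### B. Candidate paths for $K\le1$ and $M\ge K^3$

Assume $K\le1$ for the rest of Section III. The first step is to show that a valley in a path with three or more humps forces a loop that can be removed. Two constructions are needed.

**Lemma 10.** *Let $z=(z_1,z_2)$ satisfy $z_1>0$, $z_1^3\ge32|z_2|$ and $\eta:=2|z_2|/z_1\le K^2$. There is a path with displacement $z$, with zero heading and curvature at both ends, and with cost at most $z_1+\eta(M+|z_2|)$.*

*Proof.* Assume $z_2\ge0$. For $0\le a\le\eta$, the two turns of $L_aSR_a$ have total length $4\sqrt a\le z_1$. Choose the line so that the horizontal displacement is $z_1$.

The displacements of the three pieces have directions $a/2$, $a$ and $a/2$, so the vertical displacement is at least $z_1a/2$. By continuity it equals $z_2$ for some $a\le\eta$. On this path $1\le\cos\theta+\eta\sin\theta$, so the length is at most $z_1+\eta z_2$. The penalty is $Ma$. ∎

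Next, for $a\ge0$, an integer $j\ge1$ and initial heading $\theta_0$,
$$T_{a+2\pi j}\ge T_a+\frac{2\pi j}K,\qquad V_{a+2\pi j}=V_a+\rho\,\mathbf t\big(\theta_0+\tfrac a2\big),\qquad 0\le\rho\le(K-\sqrt a)^+. \tag{11}$$
The first inequality follows from $T_a\le K+a/K$. For the rest, note that $V_{a+2\pi j}=I_K(\mathbf t)$ with $\theta_1=\theta_0+a$. By (4),
$$\partial_kI_k(\mathbf t)=2k^{-2}\sin\big((k^2-a)/2\big)\,\mathbf t(\theta_0+a/2),$$
and the coefficient lies in $[0,1]$ for $\sqrt a\le k\le K$.

If the path has a valley, the headings at the near ends of the two adjacent tops differ by at most $K^2$. Lemma 4(v) and its reversal give $\theta^*\le K^2/2$. A hump that starts and ends where $w\le0$ then turns by at least $2\pi-1$, so it is full.

Consider a left turn of angle $a$ with dips. As a function of $\theta$, its curvature is at most the curvature $\bar\kappa$ of $L_a$. The two agree except between adjacent tops. The turn therefore has length at least $T_a$. Its displacement is $V_a$ plus one vector
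$$v=\int\big(1/\kappa-1/\bar\kappa\big)\,\mathbf t(\theta)\,d\theta$$
for each dip, the integral being taken between the two adjacent tops.

**Lemma 11.** *Let a valley with heading $\theta_v\in[-\theta^*,\theta^*]$ be followed by a full left hump. If it is a flat, then $\theta_v=-\theta^*$. If it is a dip, then $\tan\theta^*\le0.3K^2$, $|v|\le K$, and the direction of $v$ lies in $[-\theta^*,\theta^*]$.*

*Proof.* For a flat, $\theta_v=\pm\theta^*$, and (9) gives $\sin\theta_v\le0$.

For a dip, let $k_0$ be its curvature and $k_1$ the height of the preceding hump. For $k\in[k_0,K]$, put $\tau=(k^2-k_0^2)/2$ and $dm=dk/k^2$. Let $\tau_1$ correspond to $k_1$. Since $\gamma=0$ at the dip and on both tops, (7) gives
$$\int_{k_0}^Kw(\theta_v+\tau)\,dm=0=\int_{k_0}^{k_1}w(\theta_v-\tau)\,dm. \tag{12}$$
In particular $\theta^*>0$. Subtracting gives $\int h\,dm=0$, where
$$h=2\sin\theta_v\sin\tau\quad(\tau<\tau_1),\qquad h=w(\theta_v+\tau)\quad(\tau>\tau_1).$$
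Since $\theta_v-\tau_1\le-\theta^*$, a positive $\theta_v$ would make $h$ positive. Hence $\theta_v\le0$.

*The bound on $\theta^*$.* The rising clothoid ends at a heading $\theta_+\in[\theta^*,K^2/2]$. Along it, $\int w\kappa^{-3}d\theta=0$, the weight $\kappa^{-3}$ decreases, and $w$ changes from negative to positive. Therefore
$$\int_0^{\theta_+}w\,d\theta\ge\int_{\theta_v}^{\theta_+}w\,d\theta\ge0.$$
Thus $e\ge\sin\theta_+/\theta_+\ge1-K^4/24$, which gives $\tan\theta^*\le0.3K^2$.

*The size of $v$.* Near the dip, the set of headings with $\kappa<k<\bar\kappa$ is an interval. Its right end is $\theta_v+\tau$ and its length is $2\min(\tau,\tau_1)$. By Fubini's theorem,
$$v=\int_{k_0}^K2\sin\big(\min(\tau,\tau_1)\big)\,\mathbf t\big(\theta_v+(\tau-\tau_1)^+\big)\,dm.$$
So $|v|\le\int2\tau\,dm\le K$, and the direction of $v$ lies in $[\theta_v,\theta_v+\frac12]$.

*The direction of $v$.* It remains to prove $v\cdot\mathbf n(\theta^*)\le0$. With $\chi=\theta^*-\theta_v\le0.6$, this product equals $2\int f\,dm$, where
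$$f=\sin\big(\min(\tau,\tau_1)\big)\sin\big((\tau-\tau_1)^+-\chi\big).$$
It suffices to show that $f\le Ah$ for $A=\min\{e,\ \sin\tau_1\cos\tau_1/\sin\theta^*\}$.

For $\tau<\tau_1$, this follows from $\sin\chi\ge\sin2|\theta_v|\ge2e|\sin\theta_v|$. For $\tau>\tau_1$, put $\xi=\tau-\chi\in[-0.6,0.5]$. Then
$$Ah-f=Ae(1-\cos\xi)+\sin^2\tau_1\cos\xi-B\sin\xi,$$
where $B=\sin\tau_1\cos\tau_1-A\sin\theta^*$ lies in $[0,\sin\tau_1]$.

If $B=0$, the right side is nonnegative. If $B>0$, then $A=e$. Since $1-\cos\xi\ge\frac12\sin^2\xi$, the first two terms sum to at least $\sqrt{2e^2\cos\xi}\,\sin\tau_1|\sin\xi|$. This dominates the last term, because $2e^2\cos\xi>1$. ∎

**Lemma 12.** *An optimal path does not contain three consecutive humps of the same direction.*

*Proof.* Suppose they are left humps, and let $\Gamma$ be the turn containing the middle one. List the dips of $\Gamma$ and the flats adjacent to it. The list contains at least two valleys, and each of them is adjacent to a full hump of $\Gamma$.

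Normalize the heading of the first valley to lie in $[-\theta^*,\theta^*]$. By Lemma 4(v), the last lies in $2\pi j+[-\theta^*,\theta^*]$ with $j\ge1$, and the list has at most $j+1$ entries. By Lemmas 4(v) and 11 and their reversals, $\Gamma$ runs from a heading $\theta_0\le-\theta^*$ to a heading $\theta_0+a+2\pi j$, where $\theta_0+a\ge\theta^*$.

By (11) and Lemma 11, the displacement of $\Gamma$ is $V_a+z$, where $|z|\le(j+2)K\le3jK$. The vector $z$ is zero or has its direction in $[\theta_0,\theta_0+a]$. Here it is used that the term $\rho$ in (11) is present only when $a<1$.

Any nonnegative multiple of $\mathbf t(\psi)$ can be added to the displacement of $L_a$, without extra turning, in two situations.

- If $\psi$ is an end heading, attach a line.
- If $\psi\in[\theta_0+K^2,\theta_0+a-K^2]$, replace the curvature $\bar\kappa$ of $L_a$ by $\min\big(\bar\kappa,\sqrt{k_0^2+2|\theta-\psi|}\big)$. Let $k_0$ decrease from $K$ to $0$, and then insert a line at the heading $\psi$. By symmetry the added displacement has direction $\psi$, and its size runs continuously over $[0,\infty)$.

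In both situations, length is added only at headings within $K^2/2$ of $\psi$.

If $a\le2$, produce $z$ from the two end headings. If $a>2$, the direction of $z$ is either available itself or lies between two available directions that are $K^2$ apart. In all cases the added length has its headings in an interval of length at most $2$. The added length is thus at most $|z|/\cos1\le2|z|$.

The new path has the same end configurations as $\Gamma$ and turns less. Its length is at most $T_a+6jK<T_a+2\pi j/K$. By (11), this contradicts optimality. ∎

**Lemma 13.** *If $M\ge K^3$, an optimal path does not contain two consecutive left humps followed by a right hump.*

*Proof.* Suppose it does. Normalize the valley to lie in $[-\theta^*,\theta^*]$. Then $\theta^*\le K^2/2$ and $e\ge1-K^4/8\ge7/8$. Let the inflection have heading $\theta_1$ and length $\ell$.

If $\ell=0$, then (8) and $w(\theta_1)\ge0$ give
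$$eM\le\frac{K^3}{12}+K|\sin\theta_1|+\frac2K(\cos\theta_1-e)\le\frac{K^3}{12}+\frac2K\Big(\sqrt{1+K^4/4}-e\Big)\le\frac{7K^3}{12},$$
which is false. So $\ell>0$ and $w(\theta_1)=0$. Equation (8) becomes
$$-(q+q'+\ell)\tan\theta_1=M-p-p'\ge\tfrac{11}{12}M.$$
Hence $\theta_1=2\pi j-\theta^*$ with $j\ge1$, and the middle hump is full.

If the valley is a flat, Lemma 11 shows that the middle hump is $L_{2\pi j}$. By (11), it can be replaced by a line of length at most $K$, which is cheaper.

Let the valley be a dip. Then $\tan\theta^*\le0.3K^2$ and $q+q'\le K\le M/K^2$, so
$$\ell\ge2M/K^2\ge2K.$$
By Lemma 12, the two left humps form a whole turn. It starts at a heading $-\theta^*-a$ with $a>0$. Together with the following line, it has displacement $V_a+z$, where
$$z=\rho\,\mathbf t(-\theta^*-a/2)+v+\ell\,\mathbf t(-\theta^*).$$

Write $z=(z_1,z_2)$ in the frame of the line. In this frame the direction of $v$ lies in $[0,0.6K^2]$. Also $0\le\rho\sin(a/2)\le(K-\sqrt a)^+a/2\le0.1K^3$. Therefore
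$$\ell+0.8|v|\le z_1\le\ell+2K,\qquad |z_2|\le\max\big(0.6K^2|v|,\ 0.1K^3\big)\le0.6K^3.$$
By the arithmetic–geometric mean inequality,
$$z_1^3\ge(K+K+0.8|v|)^3\ge\max\big(21.6K^2|v|,\ 8K^3\big)\ge32|z_2|.$$
Moreover, $\eta=2|z_2|/z_1\le0.6K^5/M\le0.6K^2$. So Lemma 10 applies, and $\eta(M+|z_2|)<1$.

Replace the turn and the line by $L_a$ followed by the path of Lemma 10. The new cost is at most $T_a+\mu_La+\ell+3$. The old cost was at least $T_a+\mu_La+\ell+2\pi$, a contradiction. ∎

**Lemma 14.** *If $M\ge K^3$, an optimal path with at least three humps has exactly three, with alternating directions. It neither begins nor ends with a line.*

*Proof.* By Lemmas 12 and 13 and the symmetries, there is no valley. The path consists of lines and alternating elementary turns, of heights $k_i$.

*The variation.* Change the heading of the $i$th inflection from $\theta_i$ to $\theta_i+\varphi_i$ and its length from $\ell_i$ to $\ell_i+\delta_i$, keeping the turns elementary. Vary also the length of an initial or final line, if present. Let $\zeta$ collect these parameters, let $G(\zeta)$ be the final position, and put $\Lambda=eJ-G_x$.

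First evaluate the length and displacement of each turn by (3), with $k$ frozen at its original value. Then $J$ is affine in $\zeta$, and
$$\frac{\partial J}{\partial\varphi_i}=\pm\Big(M+\frac1{k_i}+\frac1{k_{i+1}}\Big).$$
Upper signs refer to left-to-right inflections. By (6), the vector joining the centers on the two sides of the inflection is
$$D_i=X_i\,\mathbf t(\theta_i)\mp Y_i\,\mathbf n(\theta_i),\qquad X_i=q+q'+\ell_i>0,\qquad Y_i=\frac1{k_i}+\frac1{k_{i+1}}+p+p'.$$
The variation replaces $D_i$ by $D_i+\delta_i\mathbf t(\theta_i)$ rotated through $\varphi_i$. Lemma 4(ii) gives $D_{i,y}=-e\,\partial J/\partial\varphi_i$, so the terms of $\Lambda$ that are linear in $\varphi_i$ cancel.

Now restore the true heights. Nothing changes for a turn that has an arc. For any other turn, let $a$ and $k$ be the new angle and height. By (4), $\int f\,ds$ changes by
$$-f(\theta_{\rm top})\int_{k_i}^{k}\frac{a-t^2}{t^2}\,dt+o(|\zeta|^2).$$
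The integral is nonnegative and is $O(|\zeta|^2)$. Formula (4) also shows that the true $J$ and $G$ are $C^1$, with the same differentials at $\zeta=0$ as the frozen ones.

A turn contributes $\int w\,ds$ plus an affine term to $\Lambda$, and $w\ge0$ on tops. End lines contribute nothing, because $w=0$ on them. Consequently
$$\Lambda(\zeta)-\Lambda(0)\le\sum_i\Big[\delta_i\,w(\theta_i+\varphi_i)+\tfrac12D_{i,x}\varphi_i^2\Big]+o(|\zeta|^2). \tag{13}$$

*Case 1: $e>0$.* Allow $\delta_i\ne0$ only when $\ell_i>0$, so that all small $\zeta$ are admissible. The right side of (13) is $\sum Q_i+o(|\zeta|^2)$, where
$$Q_i=\tfrac12D_{i,x}\varphi_i^2+\varphi_i\delta_i\sin\theta_i.$$

Each $Q_i$ takes a negative value. By reflection it suffices to check this at a left-to-right inflection. If $\ell_i>0$, then (8) and $M>p+p'$ give $\sin\theta_i\ne0$, so $Q_i$ is indefinite. If $\ell_i=0$, then $D_{i,x}=X_i\cos\theta_i+Y_i\sin\theta_i$ is negative. Indeed, otherwise (8), $X_i\le K$ and $Y_i\ge2/K$ would give
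$$eM\le\big(p+p'+X_i^2/Y_i\big)\cos\theta_i\le\tfrac7{12}K^3e.$$

The differential $dG(0)$ is onto. The vector $\partial G/\partial\varphi_i$ is $D_i$ rotated through a right angle. If some $\ell_i>0$, it is independent of $\partial G/\partial\delta_i=\mathbf t(\theta_i)$, because $X_i>0$. If all $\ell_i=0$, then $D_1$ and $D_2$ have negative abscissas and ordinates of opposite signs, so they are independent.

Suppose there are at least three inflections, or two inflections and an end line. In the first situation, take one negative direction from each of three inflections. In the second, take two negative directions and the length of the end line. These directions span a three-dimensional space, which contains a nonzero vector $\zeta_0\in\ker dG(0)$. Changing only an end line moves the final position, so $\sum Q_i(\zeta_0)<0$.

The implicit function theorem gives a curve tangent to $\zeta_0$ on which $G$ is constant. By (13), $\Lambda$ and hence $J$ take smaller values on this curve. This is a contradiction.

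*Case 2: $e=0$.* There are no lines, by Lemma 4(i). Here $D_{i,y}=0$, so $D_{i,x}\cos\theta_i=X_i>0$. Since $w(\theta_i)\ge0$, both $\cos\theta_i$ and $D_{i,x}$ are negative.

Use only $\varphi_1,\varphi_2,\delta_1$, formally allowing $\delta_1<0$. The corresponding derivatives of $G$ are $(0,D_{1,x})$, $(0,D_{2,x})$ and $\mathbf t(\theta_1)$. Thus $G$ is constant on a $C^1$ curve whose tangent has $\delta_1=0$ and $\varphi_1\varphi_2<0$.

On this curve $\Lambda=-G_x$ is constant, so (13) forces $\delta_1>0$ on both sides of the origin. The curve therefore consists of admissible paths. The derivative of $J$ along it is nonzero, because $\partial J/\partial\varphi_1$ and $\partial J/\partial\varphi_2$ have opposite signs. Hence this case cannot occur. ∎

Let $\tilde C$ denote a turn made of two humps joined at a dip. Proposition 3 and Lemma 14 give the classification.

**Theorem 15.** *Let $K\le1$ and $M\ge K^3$. For all end positions and headings, every optimal path has at most three humps and is of a type in Table I, where any $S$ may have length zero.*

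**Table I. Candidate paths for $K\le1$ and $M\ge K^3$**

| Number of humps | Candidate paths |
|:-:|:-:|
| 0 | $S$ |
| 1 | $SCS$ |
| 2 | $SCSCS$, $S\tilde CS$ |
| 3 | $LSRSL$, $RSLSR$ |

*Remark.* Each type has at most five parameters, which are subject to three end conditions. The list is not claimed to be minimal.

### C. The exact threshold for distant configurations

**Theorem 16.** *Let $K\le1$ and $M>0$.*

- *(i) If $M\ge p(K)$, there is $d_0=d_0(K,\mu_L,\mu_R)$ such that every optimal path with $d\ge d_0$ is of type $CSC$, where either turn may be absent.*
- *(ii) If $M<p(K)$, both end headings are perpendicular to the chord, and $d$ is large enough, then every optimal path has at least four humps.*

*Proof.* Let the long line of Lemma 7 have length $\ell$ and heading $\theta_S=\pm\theta^*$. By the symmetries, it suffices to study the part after this line, and to assume that this part begins with a left hump, of height $k$. All limits are taken as $d\to\infty$.

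(ii) At the end of the line, (6) and Lemma 4(i), (ii) give
$$-\frac{eM}2\le y=\frac{eM}2-q(k)\sin\theta_S-e\,p(k).$$
Hence $p(k)\le M+\tan\theta^*<p(K)$ for large $d$. The hump is not full, so it turns by at most $1$. The heading must change by at least $\pi/2-o(1)$, so a second hump follows. The same holds before the line.

(i) Let $\Gamma$ be the turn that follows the line, and let $a$ be its angle. Its length and angle are bounded by Lemmas 5 and 6. For turns starting at the heading $\theta_S$, put
$$E=\int\big(1-\cos(\theta-\theta_S)+g(\kappa)\big)\,ds.$$
Let $\Gamma'$ be a turn of bounded length with the same final heading as $\Gamma$, modulo $2\pi$. Replace $\Gamma$ by $\Gamma'$, and absorb the bounded change of displacement into the long line by Lemma 10. Optimality gives
$$E(\Gamma)\le E(\Gamma')+O(1/\ell). \tag{14}$$

*The turn $\Gamma$ is elementary.* Suppose $a\ge2\pi$. Then
$$E(\Gamma)\ge E(L_a)\ge E(L_{a-2\pi})+2\pi/K-1.$$
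This follows directly from (3) if $a-2\pi\ge K^2$. Otherwise, use also that $L_{a-2\pi}$ has length at most $2$, with $1-\cos(\theta-\theta_S)\le1/2$ on it. The inequality contradicts (14), so $a<2\pi$. By Lemma 4(v), a dip would force $a>2\pi$. Thus $\Gamma=L_a$.

Put $\theta_1=\theta_S+a$ and $\varepsilon=2\pi-a$. If $\theta_1>\pi$, then $E(\Gamma)\ge(a-\sin a)/K\ge(\pi-o(1))/K$. For large $d$, (14) then gives
$$E(R_\varepsilon)\ge3/K. \tag{15}$$
In particular, $\varepsilon$ is bounded away from zero. By Lemma 4(v) and $\theta^*\to0$, the turn cannot end where $w=0$. So either $\Gamma$ ends the path, or a right hump follows it immediately.

*No right hump follows.* Suppose one does, with height $k'$. Equation (8), with an inflection of length zero, reads
$$eM=\Big[p\cos\theta_1-q\sin\theta_1-\frac{w(\theta_1)}k\Big]+\Big[p'\cos\theta_1-q'\sin\theta_1-\frac{w(\theta_1)}{k'}\Big].$$

Suppose $\theta_1\le\pi$. By (6) and Lemma 4(ii), the first bracket equals $eM/2-y$ at the inflection. It is negative, because $y\ge eM/2$ on the top, and the falling clothoid has headings in $(0,\pi]$ by Lemma 4(v). The second bracket is at most $e\,p(K)$. Hence $M<p(K)$, contrary to the assumption.

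Suppose $\theta_1>\pi$. The right side of (8) is at most $\frac{13}{24}(k+k')$. Therefore $eM\le13/12$ and $w(\theta_1)\le13/24$. Since $e\to1$, this gives $M\le1.1$ and $\varepsilon\le1.2$ for large $d$. Then
$$E(R_\varepsilon)\le(1-\cos1.2)\Big(K+\frac{1.2}K\Big)+1.32<\frac{2.8}K,$$
which contradicts (15). Hence $\Gamma$ ends the path. ∎

*Remark.* For $K\le1$, one has $p(K)\ge K^3/24-K^7/2688>K^3/25$. By Theorem 16(ii), the condition $M\ge K^3$ in Theorem 15 is therefore within a factor of $25$ of the best possible one.

## IV. Results

In the original units, let $r=1/K$ be the minimum turning radius and $l=K/\sigma$ the length of a full transition. The condition $K^2\le\sigma$ becomes $l\le r$. The threshold of Theorem 15 is $l^2/r$, and that of Theorem 16 is
$$\sigma^{-1/2}\,p\big(K/\sqrt\sigma\big)=\frac{l^2}{24r}-\frac{l^4}{2688r^3}+\cdots,$$
the usual formula for the shift of a road or railway transition.

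Take $r=50$ m, $l=20$ m and equal penalties. The shift is $0.333$ m. A penalty of $0.167$ m per radian, about one third of one percent of the length of a circular arc, makes every sufficiently long optimal path a $CSC$ path. With $4$ m per radian, or eight percent, Table I applies at every distance. For the example in [2], where $r=1$ m and $\mu_L=\mu_R=1$, Table I applies for every transition length up to $1$ m.

The threshold has a simple interpretation. Before a full left turn off a long line, the vehicle can first steer right through a small angle $\eta$. To first order, this saves $\eta$ times the shift in length and adds $M\eta$ in penalties. When $M$ is very small, the maneuver pays off again at successively smaller scales. It stops paying when the shift of the last hump, of order $k^3$, falls to the order of $M$. This accounts for the logarithm in Theorem 8.

## V. Conclusion

Any positive turn penalty gives the continuous-curvature Markov–Dubins problem optimal paths with finitely many segments, and the worst-case number has the order $\log(1/M)$ as $M\to0$. When the end curvatures are zero and $K^2\le\sigma$, a penalty $M\ge K^3/\sigma^2$ leaves only the types in Table I. Under the same two assumptions, the shift is the exact penalty at which the standard clothoid alignment becomes optimal for all sufficiently distant configurations. Whether a penalty equal to the shift already limits optimal paths to three humps at every distance is not settled here.
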